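# When Does Replay Pay? A Short Proof of the Asymptotic Transfer Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner can replay all of its past tasks or restart on each new one. For quadratic losses, Lanzillotta et al. (2026) determine how the costs of these strategies scale with the growth of the environment, and deduce a sufficient condition for replay to win. We give a short proof of their theorem. Replay weights change slowly, so a single contraction inequality controls both the mean and the covariance of the replaying learner. Two direct estimates complete the argument. The proof needs no commuting Hessians, no expansion in the step size, and no separate calculation for each drift model. We also show by example how the statement must be read for bounded environments.

## 1 Introduction

Keeping old data has a benefit and a price. A *Joint-Task Learning* (JTL) agent trains on every task seen so far, so it never starts from scratch, but it converges to a compromise. An *Independent-Task Learning* (ITL) agent resets at each task, so it aims at the right solution from far away. Lanzillotta et al. (2026) call the stationary price of the compromise *Instability*, and the cost of reaching stationarity *Transient Error*. Their main theorem (Theorem 8, made formal in their Appendix A.5) gives the orders of these quantities and a criterion for positive transfer.

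After four preliminary lemmas on SGD, their proof passes through ten further statements. It derives leading-order formulas for both quantities and computes the dispersion of three model environments. It then estimates the drifts of the stationary mean and covariance, and propagates the leftover errors through an asymptotic recursion lemma. We know of no other proof.

Most of this can be avoided by **fixing the final task and comparing the whole history with that task's stationary point**. Recent updates use almost the same replay weights, so they almost fix this point. Old updates are forgotten geometrically. Once the final task is fixed, the growth of the environment is only a choice of units.

**Contributions.**

1. We prove the theorem from three elementary lemmas, using no outside result.
2. The same argument covers non-commuting Hessians. It also extends the Instability lower bound from the model environments to every environment of growth $k^p$, $p>0$.

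## 2 Background & Setup

### 2.1 Quadratic Tasks

Task $k$ lasts $N_k\ge1$ updates. Its loss on $\mathbb R^d$ is $\mathcal L^k(\theta)=\frac12\|\theta-\theta_\star^k\|_{H_k}^2$, up to an additive constant that cancels throughout. Here $\|v\|_H^2=v^\top Hv$. Put $b_k=N_1+\dots+N_k$. The replay weights are $w_i^k=N_i/b_k$ for $i\le k$, and zero for $i>k$.

**Assumption 1 (Curvature, step size and durations).** There are constants with $0\prec\lambda I\preceq H_k\preceq\Lambda I$, and the step size satisfies $0<\eta<1/\Lambda$. The durations are deterministic, with $N_i\le DN_j$ for a constant $D$ and all $i,j$.

Bounded durations satisfy the last condition. The pairs $(H_k,\theta_\star^k)$ may have any joint law, and $\mathbb E$ denotes expectation over it.

**Definition 2 (Growth Rate).** A nondecreasing function $\psi\ge1$ is a Growth Rate if $\mathbb E\|\theta_\star^k\|^2$ is finite and of order $\Theta(\psi(k))$.

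The *canonical environments* of Lanzillotta et al. are i.i.d. solutions ($\psi=1$), a centered random walk ($\psi=k$), and constant-velocity drift ($\psi=k^2$).

### 2.2 The Two Learning Processes

We use their SGD model, in which the gradient-noise covariance is held at its stationary value within each task (see the assumptions in their Section 4). Given the tasks, an update is
$$\theta\mapsto\theta-\eta\big(H(\theta-c)+\xi\big),$$
where $\xi$ is fresh centered noise with covariance $C$. Let $B\ge 1$ be the batch size and $\sigma^2$ the observation-noise variance.

**ITL.** On task $j$, the agent restarts from a fixed law with mean $m_0$ and covariance $\Sigma_0$. It uses $(H,c,C)=(H_j,\theta_\star^j,\sigma^2H_j/B)$.

**JTL.** The agent is initialized once, from a fixed law with finite second moment. On task $j$ it uses $(H,c,C)=(\bar H_j,\bar\theta_j,C_j)$, where
$$\bar H_j=\sum_iw_i^jH_i,\qquad \bar\theta_j=\bar H_j^{-1}\sum_iw_i^jH_i\theta_\star^i,\qquad C_j=\frac1B\Big(\sigma^2\bar H_j+\sum_iw_i^j\,g_i^j(g_i^j)^\top\Big).$$
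Here $g_i^j=H_i(\bar\theta_j-\theta_\star^i)$ is the gradient of task $i$ at the joint minimizer, so $\sum_iw_i^jg_i^j=0$.

**Moments.** The expected loss depends only on the mean and covariance $x=(\mu,\Sigma)$ of the parameters:
$$\mathcal L^k(x)=\tfrac12\|\mu-\theta_\star^k\|_{H_k}^2+\tfrac12\operatorname{Tr}(H_k\Sigma).\tag{1}$$
With $A=I-\eta H$, an update acts on these moments by the following map, whose iterates converge to the fixed point shown:
$$F(\mu,\Sigma)=\big(c+A(\mu-c),\;A\Sigma A+\eta^2C\big),\qquad x_\infty=\Big(c,\;\eta^2\sum_{n\ge0}A^nCA^n\Big).\tag{2}$$
Indeed, $\|A\|\le\rho:=1-\eta\lambda<1$. When $C=\sigma^2H/B$, the series sums to
$$S(H):=\frac{\eta\sigma^2}{B}(2I-\eta H)^{-1}.$$

## 3 Transfer Efficiency

Let $x_n^{\mathcal A}$ be the moments of agent $\mathcal A$ after $n$ updates of task $k$. The Instability and the Transient Errors are
$$\mathcal I^k=\mathcal L^k(x_\infty^{\rm JTL})-\mathcal L^k(x_\infty^{\rm ITL}),\qquad \delta^k_{\mathcal A}=\frac1{N_k}\sum_{n=0}^{N_k-1}\big(\mathcal L^k(x_n^{\mathcal A})-\mathcal L^k(x_\infty^{\mathcal A})\big).$$
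The Transfer Efficiency is the average loss of ITL on task $k$ minus that of JTL, so
$$\mathrm{TE}^k=\delta^k_{\rm ITL}-\delta^k_{\rm JTL}-\mathcal I^k.\tag{3}$$

### 3.1 Rates and the Condition for Positive Transfer

Write
$$v_k=m_0-\theta_\star^k,\qquad \gamma_k=1-\big(1-\eta\lambda_{\min}(H_k)\big)^{2N_k},\qquad \kappa=\Lambda/\lambda,\qquad \beta=d\kappa^3\eta\sigma^2 .$$
In the original notation, $v_k=\tilde\mu_0^{\rm ITL}$ and $\gamma_k=C^k_{\rm ITL}$. Implied constants may depend on the fixed model parameters and the task law. They do not depend on $k$, and depend on the durations only through $D$.

**Theorem 3 (Asymptotic Transfer).** Suppose Assumption 1 holds and the environment has Growth Rate $\psi$.

**(a) Upper bounds.**
$$\mathbb E|\mathcal I^k|=O(\psi(k)),\qquad \mathbb E|\delta^k_{\rm ITL}|=O\Big(\frac{\psi(k)}{N_k}\Big),\qquad \mathbb E|\delta^k_{\rm JTL}|=O\Big(\frac{\psi(k)}{b_k}\Big).$$

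**(b) Matching lower bounds.** Suppose that $\psi(k)=k^p$ with $p>0$, or that the solutions are i.i.d. with covariance of trace $s>\beta$. Then
$$\mathbb E\,\mathcal I^k=\Theta(\psi(k)),\qquad \mathbb E\,\delta^k_{\rm ITL}=\Theta(\psi(k)/N_k).$$

**(c) Positive transfer.** Suppose that $\psi$ is unbounded, or that $\operatorname{Tr}\Sigma_0>\beta$. Then, for all sufficiently large $k$,
$$4\eta N_k\,\mathbb E\,\mathcal I^k<\mathbb E\big[\gamma_k\|v_k\|^2\big]\quad\Longrightarrow\quad\mathbb E\,\mathrm{TE}^k>0.\tag{4}$$

The proof is in Appendix A.

### 3.2 Relation to the Original Statement

For deterministic Hessians, (4) is the original criterion with the original constant. Lanzillotta et al. confine their two-sided rates to the canonical environments (see their Appendix A.5), and (b) covers all three. They state the JTL rate as $O(\psi(k)/k^2+\psi'(k))$. Since $b_k\ge k$, part (a) implies this for every $\psi=k^p$ with $p>0$.

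Bounded environments call for two comments.

**The JTL rate.** For $\psi=1$, their covariance-drift lemma and its accompanying table assign the term $\psi'(k)$ the order $1/k$. This is the rate that (a) gives. The literal reading $\psi'=0$ is false (Appendix B).

**The conditions involving $\beta$.** The original analysis works to leading order in $\eta$, and $\beta=O(\eta)$. Our conditions make this small-step regime explicit: they hold for small $\eta$ whenever $s>0$ and $\Sigma_0\ne0$. The original proof also uses both facts. It assumes $s>0$, and it treats $\operatorname{Tr}(\Sigma_0-S(H_k))$ as a positive term. Without a condition on the reset variance, (4) can fail (Appendix B).

## 4 Literature Review

**Continual Learning.** The model, the definitions and the theorem are due to Lanzillotta et al. (2026). We retain their geometric summation for ITL, their split of the Instability into bias and task diversity, and their use of contraction in $L^2$. They also extend their closed forms to non-commuting Hessians, by a separate eigenbasis calculation. Demidovich and Richtárik (2026) use an $L^2$ contraction recursion for a different question, prediction from a window of recent batches.

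**Slow Variation and Perturbed Markov Chains.** Comparing a slowly varying system with a frozen one is classical (Desoer, 1970). Summing one-step discrepancies against a geometric forgetting rate is the standard perturbation argument for Markov chains (Mitrophanov, 2005; Rudolf and Schweizer, 2018, Theorem 3.1). Lemma 4 applies this known idea to the moment map (2), with the discrepancy measured by the change in replay weights.

**Stochastic Optimization.** Dieuleveut et al. (2020) study constant-step SGD as a Markov chain, and Cutler et al. (2023) bound its distance to a drifting minimizer. Here we need the distance to the stationary mean and covariance together, so that the noise floor cancels.

## 5 Discussion and Conclusion

The theorem rests on one comparison. A reset costs order $\psi(k)$ spread over the $N_k$ steps of the current task, whereas the JTL transient costs at most that order spread over the whole lifetime $b_k$.

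Working directly with (1) also accounts for the part of the excess loss that is linear in the mean displacement. This part vanishes for ITL but not for JTL, and it is absent from the original Transient Potential Law.

**Limitations.** Like the original theorem, ours concerns quadratic losses with stationary noise covariances. We have not optimized the constants.

# Appendix

## A Theoretical Proofs

**Roadmap.** Sections A.1–A.3 treat the three terms of (3), and Section A.4 combines them. Unmarked norms are Euclidean or operator norms. The $L^1$ and $L^2$ norms are taken over the task law.

### A.1 The JTL Transient

**Lemma 4 (Replay stays near stationarity).** We have $\mathbb E|\mathcal I^k|=O(\psi(k))$ and $\mathbb E|\delta^k_{\rm JTL}|=O(\psi(k)/b_k)$.

*Proof.* **Step 1: Choose units.** Fix $k$, and divide all parameter vectors and $\sigma$ by $\sqrt{\psi(k)}\ge1$. This preserves the dynamics and divides every loss by $\psi(k)$. It does not enlarge $\sigma$ or the initial moments. We may therefore take $\psi(k)=1$, so that $\|\theta_\star^i\|_{L^2}=O(1)$ for all $i\le k$.

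By the triangle inequality, $\bar\theta_j$ and $g_i^j$ are $O(1)$ in $L^2$, uniformly over $i,j\le k$. Hence $C_j$ and both stationary covariances are $O(1)$ in $L^1$. By (1), $\mathbb E|\mathcal I^k|=O(1)$.

Give moment pairs the norm $\|(u,V)\|_*=\|u\|_{L^2}+\|V\|_{L^1}$. Let $F_j$ be the JTL map (2) on task $j$, with $A_j=I-\eta\bar H_j$. Each $F_j$ is a $\rho$-contraction in this norm. Let $y_\star=(\bar\theta_k,\Sigma_\star)$ be the fixed point of $F_k$.

**Step 2: Recent updates almost fix $y_\star$.** For $j\le k$, put $\varepsilon_j=1-b_j/b_k$. Then $\sum_i|w_i^j-w_i^k|=2\varepsilon_j$, so $\|\bar H_j-\bar H_k\|\le2\Lambda\varepsilon_j$. Also,
$$\bar H_j(\bar\theta_k-\bar\theta_j)=\sum_iw_i^jg_i^k=\sum_i(w_i^j-w_i^k)\,g_i^k .$$
Thus $\bar\theta_j-\bar\theta_k$ is $O(\varepsilon_j)$ in $L^2$, and so is each $g_i^j-g_i^k=H_i(\bar\theta_j-\bar\theta_k)$.

The Hessian, weights and gradients defining $C_j$ are therefore all within $O(\varepsilon_j)$ of those defining $C_k$. By Cauchy–Schwarz, $\|C_j-C_k\|_{L^1}=O(\varepsilon_j)$. It follows that
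$$F_j(y_\star)-y_\star=\Big(\eta\bar H_j(\bar\theta_j-\bar\theta_k),\;\;A_j\Sigma_\star A_j-A_k\Sigma_\star A_k+\eta^2(C_j-C_k)\Big)$$
has norm $O(\varepsilon_j)$.

**Step 3: Sum.** Let $y_t$ be the JTL moments after $t$ lifetime updates, and put $e_t=\|y_t-y_\star\|_*$. If update $t$ belongs to task $j\le k$, then $\varepsilon_j\le(b_k-t)/b_k$. So, for a constant $K$,
$$e_0\le K,\qquad e_t\le\rho\,e_{t-1}+K\,\frac{b_k-t}{b_k}.$$
At the start $a=b_k-N_k$ of task $k$, this gives
$$e_a\le K\sum_{r\ge0}\rho^r\,\frac{N_k+r}{b_k}=O\Big(\frac{N_k}{b_k}\Big).$$
During task $k$ the map fixes $y_\star$, so $e_{a+n}\le\rho^ne_a$. If $y_{a+n}-y_\star=(u,V)$, then (1) gives
$$\mathcal L^k(y_{a+n})-\mathcal L^k(y_\star)=u^\top g_k^k+\tfrac12\|u\|_{H_k}^2+\tfrac12\operatorname{Tr}(H_kV).$$
In $L^1$ this is $O(e_{a+n}+e_{a+n}^2)=O(\rho^nN_k/b_k)$. Summing over $n$ and dividing by $N_k$ finishes the proof. ∎

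### A.2 The ITL Transient

**Lemma 5 (Cost of a reset).** We have $\mathbb E|\delta^k_{\rm ITL}|=O(\psi(k)/N_k)$. Moreover, there is a deterministic $q_k\ge2\eta\lambda$ such that, with $\nu=\operatorname{Tr}\Sigma_0-\beta$,
$$4\eta N_k\,\delta^k_{\rm ITL}\ge q_k\big(\|v_k\|^2+\nu\big),\tag{5}$$
$$4\eta N_k\,\delta^k_{\rm ITL}\ge\gamma_k\|v_k\|^2+q_k\Big(\frac{\eta\lambda}2\|v_k\|^2+\nu\Big).\tag{6}$$

*Proof.* Let $A=I-\eta H_k$ and $S=S(H_k)$. After $n$ updates, the moments differ from their limit by $(A^nv_k,\,A^n(\Sigma_0-S)A^n)$. Summing (1) over $n$ gives
$$4\eta N_k\,\delta^k_{\rm ITL}=v_k^\top f(H_k)v_k+\operatorname{Tr}\big(f(H_k)(\Sigma_0-S)\big),$$
where
$$f(h)=2\eta h\sum_{n=0}^{N_k-1}(1-\eta h)^{2n}=\frac{1-(1-\eta h)^{2N_k}}{1-\eta h/2}.$$
The second form shows that $f$ is increasing on $[\lambda,\Lambda]$ with $0<f\le2$. This gives the upper bound.

The first form shows that $q_k:=f(\lambda)\ge2\eta\lambda$ and that $f(h)/h$ is nonincreasing. Hence $q_kI\preceq f(H_k)\preceq\kappa q_kI$. Since $\kappa\operatorname{Tr}S\le\beta$, the trace term is at least $q_k\nu$, and (5) follows.

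For (6), take $h=\lambda_{\min}(H_k)$. The least eigenvalue of $f(H_k)$ is $f(h)=\gamma_k+\frac{\eta h}2f(h)\ge\gamma_k+\frac{\eta\lambda}2q_k$. ∎

### A.3 The Instability

**Lemma 6 (Spread forces Instability).** Let $V_k=\frac12\sum_{i,j}w_i^kw_j^k\|\theta_\star^i-\theta_\star^j\|^2$. Then
$$\mathcal I^k\ge\frac\lambda2\|\bar\theta_k-\theta_\star^k\|^2+\frac{\eta\lambda^3}{4B\Lambda}\,(V_k-\beta).$$

*Proof.* Substituting the fixed points (2) into (1) gives
$$\mathcal I^k=\tfrac12\|\bar\theta_k-\theta_\star^k\|^2_{H_k}+\frac{\eta^2}{2B}\sum_iw_i^k\sum_{n\ge0}\|A_k^ng_i^k\|_{H_k}^2+\tfrac12\operatorname{Tr}\big(H_k(S(\bar H_k)-S(H_k))\big).$$
For the middle term, use $\sum_nA_k^{2n}\succeq I/(2\eta\Lambda)$ and $\|g_i^k\|\ge\lambda\|\bar\theta_k-\theta_\star^i\|$. Since $V_k$ is the weighted variance $\min_c\sum_iw_i^k\|c-\theta_\star^i\|^2$, this term is at least $\eta\lambda^3V_k/(4B\Lambda)$.

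For either Hessian $H$, the eigenvalues of $(2I-\eta H)^{-1}$ lie in $[\frac12,\frac{1+\eta\Lambda}2]$. So the last term is at least $-d\eta^2\sigma^2\Lambda^2/(4B)=-\eta\lambda^3\beta/(4B\Lambda)$. ∎

### A.4 Proof of Theorem 3

**(a)** This is contained in Lemmas 4 and 5.

**(b)** Suppose $\psi=k^p$ with $p>0$. There are constants $c,\alpha>0$ such that, for large $k$,
$$\|\theta_\star^j\|_{L^2}\ge2ck^{p/2}\quad(k/2\le j\le k),\qquad \|\theta_\star^i\|_{L^2}\le ck^{p/2}\quad(i\le\alpha k).$$
Thus $\Omega(k^2)$ pairs of solutions are at $L^2$ distance at least $ck^{p/2}$. Every weight is at least $1/(Dk)$, so $\mathbb EV_k=\Omega(k^p)$. Also $\mathbb E\|v_k\|^2=\Omega(k^p)$, because $m_0$ is fixed.

In the i.i.d. case, $\mathbb EV_k=s\big(1-\sum_i(w_i^k)^2\big)\to s>\beta$ and $\mathbb E\|v_k\|^2\ge s$.

In both cases, Lemma 6 and (5) give the lower bounds.

**(c)** Either hypothesis gives $\frac{\eta\lambda}2\mathbb E\|v_k\|^2+\nu=\Omega(\psi(k))$. If the premise of (4) holds and $k$ is large, then (3), (6) and Lemma 4 yield
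$$\mathbb E\,\mathrm{TE}^k\ge\psi(k)\Big(\frac{c'}{N_k}-\frac{K'}{b_k}\Big)$$
for constants $c',K'>0$. This is positive for large $k$, since $b_k/N_k\ge k/D$. ∎

## B Remarks on the Statement

Nothing in this section is needed for the proof above.

**The rate $1/k$ is attained.** Take $d=B=N_k=H_k=1$, and let the $\theta_\star^k$ be independent uniform signs. Then
$$\mathbb E(\bar\theta_k-\theta_\star^k)^2=1-\frac1k,\qquad \mathbb EC_k=\sigma^2+1-\frac1k,\qquad \mathbb E\,\mathcal I^k=\frac{1-1/k}{2-\eta}.$$
The JTL mean on entering task $k$ is independent of $\theta_\star^k$, so its expected squared error is at least $1$. The expected variance on entry is at least $\eta^2\sum_{r=1}^{k-1}\rho^{2(r-1)}\mathbb EC_{k-r}$. This sum is within $O(k^{-2})$ of the expected stationary variance, because $0\le\mathbb EC_k-\mathbb EC_{k-r}\le r(r+1)/k^2$. Therefore
$$\mathbb E\,\delta^k_{\rm JTL}\ge\frac1{2k}-O(k^{-2}).$$

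**Deterministic resets in bounded environments.** In the same example, take $\sigma^2=2$, $\Sigma_0=0$ and $1+m_0^2=4/(2-\eta)^2$. The premise of (4) holds for every $k$, yet
$$\mathbb E\,\mathrm{TE}^k\to\frac12\Big(1+m_0^2-\frac{2\eta}{2-\eta}\Big)-\frac1{2-\eta}=-\frac{\eta(1-\eta)}{(2-\eta)^2}<0 .$$
Only an $O(\eta)$ correction is needed. Since $q_k\le2\gamma_k$, the proof of (c) applies to nonconstant i.i.d. solutions and any reset, once $\|v_k\|^2$ in (4) is replaced by $\|v_k\|^2-2\beta$.

**The bias alone has order $\psi(k)$ in the canonical environments.** In each of them, $\mathbb E[\theta_\star^k-\theta_\star^i\mid\theta_\star^k]=\alpha_iX$ for $i\le k$. For the random walk and the linear drift, $X=\theta_\star^k$ and $\alpha_i=1-i/k$. For i.i.d. solutions, $X=\theta_\star^k-\mathbb E\theta_\star^k$ and $\alpha_i=\mathbf 1_{i<k}$.

Take the Hessians to be deterministic, and apply conditional Jensen to the identity $\bar H_k(\theta_\star^k-\bar\theta_k)=\sum_iw_i^kH_i(\theta_\star^k-\theta_\star^i)$. This gives
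$$\|\theta_\star^k-\bar\theta_k\|_{L^2}\ge\frac1\kappa\Big(\sum_iw_i^k\alpha_i\Big)\|X\|_{L^2}\ge\frac{k-1}{2\kappa Dk}\,\|X\|_{L^2}.$$
So in these environments the first term of Lemma 6 is already $\Omega(\psi(k))$, with a constant independent of $\eta$ and $B$.
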